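\documentclass[onecolumn,showkeys,pra]{revtex4}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}
\begin{document}

\title{Trading data for entanglement and key over bosonic channels with a free return link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{trade-off coding, classical feedback, bosonic channels, entanglement, secret key}

\begin{abstract}
An optical link can carry classical data while it distributes entanglement or secret key. The known
capacity regions for this trade-off forbid the receiver to talk back, although key distribution in
practice relies on his doing so. In this letter, we prove converse bounds for the trade-off with
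unlimited classical feedback, for fully adaptive protocols with quantum memories, a mean photon budget,
and vanishing error. For the quantum-limited amplifier, we find the whole trade-off curve at
nonnegative rates, and feedback does not move it. For the pure-loss channel, feedback does move it. We
show that displaced two-mode squeezed states with reverse distillation are exactly optimal when the
transmissivity is at least $1/2$ and the target rate needs at least $3$ photons per mode of squeezed
light. This threshold falls to $0.1$ photons at transmissivity $3/4$. At every transmissivity the same
scheme is optimal up to an explicit gap, and its data rate is optimal to leading order in the high-loss
limit at fixed photon numbers. The proofs bound the entanglement gained in one transmission by the
entropy of the output conditioned on the receiver's quantum memory.
\end{abstract}
\maketitle

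The capacity of a classical memoryless channel is a single number~\cite{S48}. An optical channel has
several capacities, and a classical return link affects them very differently. Consider a pure-loss
channel of transmissivity $\eta$ with $N$ input photons per mode on average, and let
$g(x)=(x+1)\ln(x+1)-x\ln x$. The classical capacity is $g(\eta N)$~\cite{GGLMSY04}, with or without
feedback~\cite{DQSW19}. Entanglement and secret key cannot be distributed at all for $\eta\le1/2$
without assistance. With free two-way classical communication their optimal rate is
$-\ln(1-\eta)$~\cite{PLOB17}, and it was recently shown to be $g(N)-g((1-\eta)N)$ at finite
energy~\cite{P26,FMGL26}.

A link can also perform both tasks at once. Building on the theory of trade-off
coding~\cite{DS05,WH12}, Wilde, Hayden, and Guha showed that sharing the photons of each mode between
the tasks is far better than sharing time~\cite{WHG12,WHG12b}. Their optimality proof for
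$\eta\ge1/2$ assumed a minimum output entropy conjecture, which follows from the recently announced
entropy photon-number inequality~\cite{O26}. Qi and Wilde settled the corresponding problem for the
quantum-limited amplifier~\cite{QW17}.

In all of these regions, communication runs in one direction only. Ref.~\cite{WHG12} offers its region
as a benchmark for free-space links that carry both public data and key. But such links have
$\eta\ll1/2$, where the region contains no key, and practical proposals for sending data together with
key or entanglement rely on a return link~\cite{Q16,ZR26}. The two-way converses do not fill this gap.
They depend on the input energy or the input state~\cite{P26,FMGL26,PBBS26}, and they treat forward
classical communication as free. Thus they bound the entanglement rate without saying what it costs in
data.

In this letter, we bound that cost for arbitrary adaptive protocols. The bound is exact for every
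quantum-limited amplifier. It is exact for pure loss with $\eta\ge1/2$, outside an explicit corner of
low entanglement rates. For pure loss with $\eta\to0$ at fixed photon numbers, it is exact to leading
order. The results come first, and complete proofs follow in the appendix. No minimum output entropy
theorem is used.

\textit{Trading classical data and entanglement with feedback}---The pure-loss channel is
$\hat b=\sqrt\eta\,\hat a+\sqrt{1-\eta}\,\hat e$ with $0<\eta<1$, and the amplifier is
$\hat b=\sqrt G\,\hat a+\sqrt{G-1}\,\hat e^\dagger$ with $G>1$. In both, $\hat e$ is in the vacuum. Let
$V:A'\to BF$ be the isometric extension, where Bob receives $B$ and Eve receives the mode $F$. Rates
are in nats unless stated otherwise, and $\tau_x$ is the thermal state with mean photon number $x$. For
an input with $x$ photons, define the output photon numbers $x_B,x_F$ and a number $m$ by
\begin{equation}
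(x_B,x_F,m)=\begin{cases}(\eta x,\ (1-\eta)x,\ x)&\text{for loss,}\\
(Gx+G-1,\ (G-1)(x+1),\ Gx+G-1)&\text{for the amplifier.}\end{cases}
\end{equation}
Write $N_B$ for the value of $x_B$ at $x=N$, and set
\begin{equation}
K(x)=g(m)-g(x_F),\qquad \mu=\frac{1}{K'(x)}\frac{d\,g(x_B)}{dx}.
\end{equation}
The function $K$ increases strictly from $K(0)=0$.

A protocol uses the channel $n$ times. Alice holds a uniformly distributed message $M$. Before,
between, and after the channel uses, she and Bob apply arbitrary local operations and exchange finitely
many classical messages over finite alphabets. Their quantum memories are unrestricted. The input
photon number, averaged over the uses, the message, and all outcomes, is at most $N$. At the end, Bob
must decode $M$, and the two must share a maximally entangled state, both with average error tending to
zero. Messages from Bob to Alice are free. As in Ref.~\cite{WHG12}, the other rates are net rates.
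Auxiliary classical messages from Alice to Bob are subtracted from the data rate $C$, and any initial
ebits are subtracted from the entanglement rate $E$. The amounts consumed and generated are $O(n)$. Let
$C^*(E)$ be the supremum of the data rates achievable together with $E$.

For the pure-loss channel we need two more numbers,
\begin{equation}
\theta=\int_{1-\eta}^1\frac{t-(1-\eta)}{(1-\eta)x+t}\,dt,\qquad
\delta=2\eta x+1-\frac{2}{g'(\eta x)},\label{eq:thetadelta}
\end{equation}
and the criterion
\begin{equation}
(1-\theta)(\theta-\delta)+\int_\eta^1(2t-1+\delta)\,\frac{t-\eta}{\eta x+t}\,dt\ \ge\ 0.\label{eq:crit}
\end{equation}

\begin{theorem}\label{thm:ent}
Let $0<x\le N$. No rate $E>K(N)$ is achievable, and
\begin{equation}
C^*(K(x))\ \ge\ g(N_B)-g(x_B).\label{eq:curve}
\end{equation}
\begin{enumerate}
\item[(a)] For the amplifier, equality holds for all $G>1$ and all $0\le x\le N$.
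\item[(b)] For pure loss, equality holds whenever \eqref{eq:crit} does. This is so if $\eta\ge\eta_0$
and $x\ge x_0$, where $(\eta_0,x_0)$ is any of
\begin{equation}
(1/2,\ 3),\qquad(3/5,\ 1),\qquad(3/4,\ 1/10),\qquad(9/10,\ 1/100).\label{eq:pairs}
\end{equation}
\item[(c)] For pure loss with any $\eta$, the two sides of \eqref{eq:curve} differ by at most
\begin{equation}
\Gamma(N)=2\eta(x+1)\,[\,g(x)+g'(x)(N-x)\,].\label{eq:gap}
\end{equation}
In particular, their ratio tends to one as $\eta\to0$ with $0<x<N$ fixed.
\end{enumerate}
\end{theorem}

The endpoint bound $E\le K(N)$ is due to Refs.~\cite{P26,FMGL26}. The converses (a)--(c) are the new
content, since \eqref{eq:curve} follows from known protocols. For the amplifier, the trade-off code of
Refs.~\cite{WHG12b,QW17} attains it without feedback.

For pure loss, Alice uses the ensemble of Ref.~\cite{WHG12}. She prepares $n$ two-mode squeezed vacua
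with $x$ photons per arm, and displaces the transmitted arms by a codeword of energy at most $N-x$ per
mode. Bob receives displaced thermal states, so he can decode at any rate below
$g(\eta N)-g(\eta x)$~\cite{HSH99}. Reliable decoding disturbs the state negligibly~\cite{W99}, and he
undoes the displacement. The parties then hold, up to a vanishing error, $n$ copies of a state with
$H(A)-H(AB)=K(x)$. After a local Fock-space truncation, hashing with communication from Bob to Alice
distills ebits at any smaller rate~\cite{DW05,GPLS09}. At the same data rate, the one-way code yields
only $g(\eta x)-g((1-\eta)x)$.

Take the example of Ref.~\cite{WHG12}, with $\eta=3/4$ and $N=200$. Theorem~\ref{thm:ent} gives the
exact boundary from $0.32$ ebits per mode up to the maximum of about $1.99$. At $x=10$ the link delivers
$4.23$ bits together with $1.81$ ebits. The one-way code delivers $1.42$ ebits at that data rate, and
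time-sharing with feedback leaves $0.77$ bits at that entanglement rate.

\textit{The price of the repeaterless limit}---The rule of thumb of Ref.~\cite{WHG12} says how many
photons suffice to come close to the quantum capacity. Theorem~\ref{thm:ent} gives a rule for the two-way
capacity that is necessary as well as sufficient. For large $x$,
\begin{equation}
K(x)=-\ln(1-\eta)-\frac{\eta}{2(1-\eta)x}+O(x^{-2}).
\end{equation}
Fix $\eta\ge1/2$, and suppose that the photon budget allows an entanglement rate within $\epsilon$ of
$-\ln(1-\eta)$. The least amount of classical capacity that must be given up to reach this rate is then
\begin{equation}
g(\eta x)=\ln\frac{e\,\eta^2}{2(1-\eta)\,\epsilon}+o(1)\qquad(\epsilon\to0).
\end{equation}
This price does not depend on the photon budget. Each halving of $\epsilon$ costs asymptotically one bit
of data per mode, and no adaptive strategy avoids it.

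\textit{Trading public data and secret key}---Now replace the ebits by a secret key, and count any
initial key as consumed. Eve receives all the modes $F$, all classical messages, and the message $M$
itself. The joint state of the two keys and Eve must approach, in trace distance, that of a uniform
shared key independent of her systems.

\begin{theorem}\label{thm:key}
Theorem~\ref{thm:ent} holds, with the same restrictions, when $E$ is the rate of secret key.
\end{theorem}

Part (c) gives the benchmark for a very lossy link at fixed $0<x<N$. A key rate
$K(x)\sim\eta x\ln(1+1/x)$ leaves room for a public data rate of $(N-x)\,\eta\ln(1/\eta)$ to leading
order, and no more. Part (a) has a further consequence, because qubits can distribute ebits and private
bits can distribute key. At nonnegative rates, feedback enlarges neither the classical-quantum region
nor the public-private region of the amplifier found in Ref.~\cite{QW17}.

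\textit{Discussion}---Suppose that Bob holds a memory $B'$ when the mode $B$ arrives. His information
about the message grows by at most $H(B)-H(B|B'M)$. The conditional entropy is therefore the part of the
output that is lost to data. We show that entanglement cannot grow unless this part is large. The measure
$\cE$ below is the regularized smooth max-relative entropy of entanglement between Alice and
Bob~\cite{D09}, defined in the appendix.

\begin{theorem}\label{thm:gain}
Fix $x>0$. Let $\psi$ be a pure state of Alice's $AA'$, Bob's $B'$, and Eve's $F'$, with $H(B')$,
$H(F')$, and $\cE(\psi)$ finite. Assume that for some constant $k_0$,
\begin{equation}
k_0^{-1}\,\tau_x\otimes\psi_{B'F'}\ \le\ \psi_{A'B'F'}\ \le\ k_0\,\tau_x\otimes\psi_{B'F'}.\label{eq:regular}
\end{equation}
Let $\bar N$ be the mean photon number of $A'$. Then
\begin{align}
\cE(V\psi)-\cE(\psi)&\le K(x)+K'(x)(\bar N-x),\label{eq:energy}\\
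\cE(V\psi)-\cE(\psi)&\le K(x)+\mu^{-1}\big[H(B|B')-g(x_B)+\Gamma\big].\label{eq:gain}
\end{align}
Here $\Gamma=0$ for the amplifier, and for pure loss under \eqref{eq:crit}. For pure loss in general,
$\Gamma=\Gamma(\bar N)$.
\end{theorem}

Condition \eqref{eq:regular} can be arranged by an arbitrarily small change of a protocol. Summing a
one-step gain over an adaptive protocol is the amortization method~\cite{CMH17}, and \eqref{eq:energy}
is a version of the bound in Refs.~\cite{P26,FMGL26}. That bound cannot see the trade-off, because the
data layer raises the input energy without raising the entanglement. Inequality \eqref{eq:gain} removes
the energy.

To prove it, we turn the input into a thermal state through a succession of weak beamsplitters, as in
semigroup proofs of entropy power inequalities~\cite{KS14}. Each step amounts to sending a nearly
thermal mode that is weakly correlated with the memories of Bob and Eve. Local filters that detect these
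correlations show that such a mode creates less entanglement than an uncorrelated one. The filters of
Bob and Eve compete through H\"older's inequality. Criterion \eqref{eq:crit} says that Bob's share is
large enough once Eve has received the share that she needs.

\textit{Conclusion}---Power sharing remains optimal in the presence of an unlimited return link, for
every quantum-limited amplifier and for pure loss in the range of Theorem~\ref{thm:ent}(b). Where
\eqref{eq:crit} fails, we have proved only the gap \eqref{eq:gap}. We do not know whether adaptive
protocols gain anything there. For pure loss, the trade-off between data and transmitted qubits with
feedback also remains open, as do all of these questions in the presence of thermal noise.

\appendix
\section{Proofs}

\textit{An entanglement measure}---For a vector shared by Alice, Bob, and Eve, let $\|\cdot\|_\pi$ be
the gauge of the closed convex hull of the unit product vectors
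$\varphi_A\otimes\varphi_B\otimes\varphi_F$. Say that a sequence of vectors $\psi_s$ \emph{approximates}
a pure state $\psi$ if $\|\psi_s-\psi^{\otimes s}\|\to0$. With $F$ standing here for all of Eve's
systems, define
\begin{equation}
T(\psi)=\inf\{r:\ \text{some approximating sequence has }\|\psi_s\|_\pi^2\le e^{sr}\text{ for large }s\},
\qquad\cE(\psi)=T(\psi)-H(F).
\end{equation}
Local isometries preserve $T$, so $T$ depends only on the joint state of Bob and Eve. Relations of this
kind between bipartite and tripartite measures were studied in Ref.~\cite{LPSW05}. An
\emph{announcement} is the isometry $|i\rangle\mapsto|i\rangle|i\rangle|i\rangle$ on a finite register of
Alice or Bob, with one copy going to each party.

\begin{lemma}\label{lem:measure}
Let $H(F)<\infty$. Then $\cE(\psi)$ is the infimum of the $r$ for which some approximating sequence
satisfies $\Tr_F|\psi_s\rangle\langle\psi_s|\le e^{sr}\sigma_s$, where each $\sigma_s$ is a finite
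mixture of pure product states of Alice and Bob. Consequently:
(i) announcements do not increase $\cE$;
(ii) if local measurements on $\psi$ give a key of size $D$ with trace-distance error $\varepsilon$,
then $\cE(\psi)\ge(1-2\varepsilon)\ln D-\ln2$.
\end{lemma}

\pf Let $\sigma_s$ mix the unit vectors $a_i\otimes b_i$ with probabilities $p_i$. The operator
inequality holds if and only if
\begin{equation}
\psi_s=\sum_i\sqrt{p_i}\,a_i\otimes b_i\otimes f_i\qquad\text{with}\qquad
\sum_i|f_i\rangle\langle f_i|\le e^{sr}.\label{eq:factor}
\end{equation}
Fix $\zeta>0$. Given \eqref{eq:factor}, apply a typical projector $\Pi$ of Eve, of rank at most
$e^{s(H(F)+\zeta)}$. The sequence $\Pi\psi_s$ approximates $\psi$, and Cauchy--Schwarz gives
$\|\Pi\psi_s\|_\pi^2\le\sum_i\|\Pi f_i\|^2\le e^{sr}\Tr\Pi$.

Conversely, let $r>T(\psi)$. There is an approximating sequence of finite sums
$\psi_s=e^{sr/2}\sum_ip_i\,a_i\otimes b_i\otimes f_i$, with unit vectors and probabilities $p_i$. Let
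$\Pi$ project on the eigenvalues of $\sum_ip_i|f_i\rangle\langle f_i|$ that are at most
$e^{-s(H(F)-\zeta)}$. The rank of $1-\Pi$ is at most $e^{s(H(F)-\zeta)}$, so its probability in
$\psi^{\otimes s}$ vanishes. Thus $\Pi\psi_s$ approximates $\psi$. It has the form \eqref{eq:factor} with
$r-H(F)+\zeta$ in place of $r$.

Claim (i) holds because an announcement acts on Alice and Bob as a channel that preserves finite
mixtures of product states. For (ii), we use the privacy test~\cite{HHHO09} (see also Lemmas 2.7 and 2.8
of Ref.~\cite{FMGL26}). After local isometries, there is a projector on the systems of Alice and Bob that
accepts $\psi$ with probability $p\ge(1-\varepsilon)^2$. A separable state passes $j$ copies of it with
probability at most $D^{-j}$. The event that at least $(p-\zeta)s$ of $s$ tests accept has probability
tending to one under $\psi_s$, and at most $2^sD^{-(p-\zeta)s}$ under $\sigma_s$. Hence
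$r\ge(p-\zeta)\ln D-\ln2$.\epf

The next lemma is in the spirit of the complex interpolation proofs of entropy
inequalities~\cite{SBT17}.

\begin{lemma}\label{lem:interp}
Let $\mathsf M(z)$ be a uniformly bounded, strongly continuous family of operators between tripartite
spaces on the strip $0\le\operatorname{Re}z\le1$, analytic in its interior. Let $a,b$ be real and
$\psi,\psi'$ be pure states. Suppose that for real $v$:
\begin{enumerate}
\item $\|\mathsf M(iv)\|\le1$, and $\langle\psi'|\mathsf M(iv)|\psi\rangle=1-ivb/2+o(v)$ as $v\to0$;
\item $\|\mathsf M(1+iv)\varphi\|_\pi^2\le e^a$ for every unit product vector $\varphi$, where each
party may hold an extra ancilla.
\end{enumerate}
Then $T(\psi')\le T(\psi)+a+b$.
\end{lemma}

\pf Let $\phi(z)=\sinh^2(\zeta z)/(\pi\zeta z^2)$, so that $\phi(iv)$ is a probability density in $v$.
Put
\begin{equation}
\mathsf M_s=\int\phi(iv)\,e^{ivb/2}\,\mathsf M(iv/s)^{\otimes s}\,dv .
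\end{equation}
This is a contraction, and $\langle\psi'^{\otimes s}|\mathsf M_s|\psi^{\otimes s}\rangle\to1$ by
dominated convergence. It therefore maps sequences approximating $\psi$ to sequences approximating
$\psi'$. Now move the contour from $iv$ to $s+iv$. We have
$\int|\phi(s+iv)|\,dv\le e^{2\zeta s}/(\zeta s)$, and the second assumption can be applied to one copy at
a time. For large $s$, then, $\mathsf M_s$ multiplies $\|\cdot\|_\pi^2$ by at most $e^{s(a+b+4\zeta)}$.
Let $\zeta\to0$.\epf

\textit{Coherent-state decomposition}---Put $h=1/(m+1)$, $q=1-h$, and $\kappa=1-1/G$. Let
$(\lambda_B,\lambda_F)=(\eta,1-\eta)$ for loss and $(1,0)$ for the amplifier. Let $S$ be the output mode
with annihilation operator $\hat c=\sqrt{\lambda_B}\,\hat b+\sqrt{\lambda_F}\,\hat f$. For the input
$\tau_x$, its state is $\tau_m$.

For loss, $V|\alpha\rangle=|\sqrt\eta\,\alpha\rangle|\sqrt{1-\eta}\,\alpha\rangle$. For the amplifier,
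$\langle\alpha|_BV=G^{-1/2}|\sqrt\kappa\,\bar\alpha\rangle_F\langle\alpha/\sqrt G|$. In both cases, for
a unit vector $\varphi_A$ of $AA'$,
\begin{equation}
|\alpha\rangle\langle\alpha|_S\,V\varphi_A=\varphi_\alpha\otimes|\sqrt{\lambda_B}\,\alpha\rangle_B\otimes|\alpha_F\rangle_F,
\qquad\int\|\varphi_\alpha\|^2\,\frac{d^2\alpha}{\pi}=1,\label{eq:coh}
\end{equation}
with $\alpha_F=\sqrt{\lambda_F}\,\alpha$ or $\sqrt\kappa\,\bar\alpha$, respectively. For $z=1+iv$, the
operator $\tau_m^{z/2}$ on $S$ multiplies this vector by a number of squared modulus $he^{-h|\alpha|^2}$.
It also replaces $\alpha$ by $w\alpha$, where $w=q^{z/2}$, in each mode with $\lambda>0$. We write $\Ex$
for the average over the Gaussian density $he^{-h|\alpha|^2}/\pi$, so $\Ex|\alpha|^2=1/h$.

Let $\Omega$ be the pure state obtained by applying $V$ to one arm of a two-mode squeezed vacuum with
$x$ photons per arm.

\begin{lemma}\label{lem:zero}
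(i) If $S$ has mean photon number $\bar m<\infty$ in $V\psi$, then
$T(V\psi)\le T(\psi)+g(m)+g'(m)(\bar m-m)$.
(ii) $T(\psi\otimes\Omega)\ge T(\psi)+g(m)$.
\end{lemma}

\pf (i) Apply Lemma~\ref{lem:interp} to $\mathsf M(z)=\tau_m^{z/2}V$. Integrating \eqref{eq:coh} over
$\alpha$ and using Cauchy--Schwarz gives $a=0$. Also $b=-\langle\ln\tau_m\rangle=g(m)+g'(m)(\bar m-m)$.

(ii) The state $\Omega$ is a two-mode squeezed vacuum with $m$ photons per arm, one arm of which has been
split by a beamsplitter isometry $V_*|\alpha\rangle=|c_1\alpha\rangle|c_2\alpha\rangle$. The unsplit arm
is Alice's for loss and Bob's for the amplifier. Thus $\Omega=\tau_m^{1/2}\Omega_0$, where
$\tau_m^{1/2}$ acts on the unsplit arm and, weakly,
$\Omega_0=\int|\bar\alpha\rangle\otimes V_*|\alpha\rangle\,d^2\alpha/\pi$. For unit vectors with ancillas,
\begin{equation}
\|\langle\Omega_0|\varphi_1\otimes\varphi_2\otimes\varphi_3\rangle\|_\pi
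\le\int\|\langle\bar\alpha|\varphi_1\rangle\|\,\|\langle\alpha|V_*^\dagger|\varphi_2\otimes\varphi_3\rangle\|\,\frac{d^2\alpha}{\pi}\le1 .
\end{equation}
Let $\Pi$ be a typical projector of the $s$ unsplit arms, on which
$\tau_m^{\otimes s}\le e^{-s(g(m)-\zeta)}$. The contraction $\langle\Omega^{\otimes s}|\Pi$ multiplies
$\|\cdot\|_\pi^2$ by at most $e^{-s(g(m)-\zeta)}$. It maps sequences approximating $\psi\otimes\Omega$ to
sequences approximating $\psi$.\epf

\textit{Relaxing the input to a thermal state}---For a state $\varrho=\sum_jr_j|j\rangle\langle j|$ with
$r_j>0$, an operator $X$ on its support, and $t\in[0,1]$, define
\begin{equation}
\chi_t(X)=\sum_{j,k}\frac{|X_{jk}|^2}{(1-t)r_k+tr_j}
=\sup_R\big\{2\operatorname{Re}\Tr X^\dagger R-(1-t)\Tr\varrho R^\dagger R-t\Tr\varrho RR^\dagger\big\}.\label{eq:chi}
\end{equation}
The supremum is over bounded $R$, and $\chi_t$ is convex in $t$. These forms underlie the monotone
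metrics~\cite{LR99}. The next lemma expresses the standard entropy production formula~\cite{Sp78} in
terms of them.

\begin{lemma}\label{lem:prod}
Let $\varrho$ be a state of a mode $\hat b$ and a memory whose marginal $\varrho'$ has finite entropy.
Suppose that $k_0^{-1}\varsigma\le\varrho\le k_0\varsigma$, where $\varsigma=\tau_y\otimes\varrho'$ and
$y>0$. Let $\varrho_u$ result from mixing the mode with $\tau_y$ at transmissivity $e^{-u}$. Then
\begin{equation}
D(\varrho\|\varsigma)=\int_0^\infty du\int_0^1\frac{\chi_t(X)}{y+t}\,dt,\qquad
X=(y+1)\,\hat b\varrho_u-y\,\varrho_u\hat b,\label{eq:prod}
\end{equation}
where $\chi_t$ refers to $\varrho_u$.
\end{lemma}

\pf Restrict the memory to the support of $\varrho'$. The order bounds persist for all $u$. Hence
$\Theta_u=\ln\varrho_u-\ln\varsigma$ has norm at most $\ln k_0$, and every photon-number moment is
bounded uniformly in $u$. So $\varrho_u$ has a bounded trace-norm derivative, given by the Lindblad
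generator with jump operators $\sqrt{y+1}\,\hat b$ and $\sqrt y\,\hat b^\dagger$. Also
$\varrho_u\to\varsigma$.

Let $D(u)=D(\varrho_u\|\varsigma)$. Then
$D(u')-\Tr\varrho_{u'}\Theta_u=D(\varrho_{u'}\|\varrho_u)\ge0$, with equality at $u'=u$. It follows that
$D$ is Lipschitz, that $D(u)\to0$ (take $u'=\infty$), and that $D'(u)=\Tr\dot\varrho_u\Theta_u$ almost
everywhere. In the eigenbasis of $\varrho_u$, put $n_{jk}=|\hat b_{jk}|^2((y+1)r_k-yr_j)$. Then
\begin{equation}
-\Tr\dot\varrho_u\ln\varrho_u=\sum_{j,k}n_{jk}\ln\frac{r_k}{r_j},\qquad
\Tr\dot\varrho_u\ln\varsigma=\sum_{j,k}n_{jk}\ln\frac{y+1}{y},
\end{equation}
the latter because the memory's marginal is constant. The sums converge absolutely, by the order bounds
and $\Tr(\hat b^\dagger\hat b+1)^2\varsigma|\ln\varsigma|<\infty$. Finally,
$X_{jk}=((y+1)r_k-yr_j)\hat b_{jk}$ and
\begin{equation}
\int_0^1\frac{dt}{(y+t)((1-t)r_k+tr_j)}=\frac{\ln[(y+1)r_k/(yr_j)]}{(y+1)r_k-yr_j}.
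\end{equation}
Thus $-D'(u)$ is the inner integral in \eqref{eq:prod}.\epf

From now on $\psi$ is as in Theorem~\ref{thm:gain}. Let Alice mix $A'$ with $\tau_x$ at transmissivity
$e^{-u}$, keep all purifying systems, and then send the mode. Call the resulting pure state $\psi_u$, so
that $\psi_0=V\psi$ up to a local ancilla. Let $m_u$ be the mean photon number of $S$ in $\psi_u$, and put
\begin{equation}
\Psi(u)=T(\psi_u)-g(m)-g'(m)(m_u-m).
\end{equation}
Lemma~\ref{lem:zero}(i) gives $\Psi(u)\le T(\psi)$.

Consider $\psi_u\otimes\Omega$, and label the modes of $\Omega$ by $0$. Rotate the two inputs by
$\exp[\epsilon(\hat a_0^\dagger\hat a-\hat a^\dagger\hat a_0)]$ before they are sent, and call the result
$\psi_{u,\epsilon}$. This rotation is equivalent to the same rotation of Bob's two outputs and of Eve's two
outputs. Hence, by Lemma~\ref{lem:zero}(ii),
\begin{equation}
T(\psi_{u,\epsilon})=T(\psi_u\otimes\Omega)\ge T(\psi_u)+g(m).\label{eq:rot}
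\end{equation}
We can also regard mode $0$ as being sent last. Just before that, Bob and Eve hold their marginal of
$\psi_{u'}$, where $u'=u-\ln\cos^2\epsilon$. The mode $S$ of the last transmission has $m+m_u-m_{u'}$
photons. Lemma~\ref{lem:zero}(i) and \eqref{eq:rot} now give $\Psi(u)\le\Psi(u')$. So $\Psi$ is
nondecreasing, and
\begin{equation}
T(V\psi)-T(\psi)\le g(m)+g'(m)(m_0-m)-\int_0^\infty\Psi'(u)\,du.\label{eq:integrated}
\end{equation}

We need the first-order correlations between mode $0$ and the earlier systems. Let $R$ be a bounded
operator on $BB'FF'$, and put $\tilde R=V^\dagger RV$. Let $O$ act on $B_0F_0$, be bounded or linear in
the fields, and be such that $\tilde O=V^\dagger OV$ raises the photon number by one. Put
$\gamma(O)=\Tr\tau_x[\hat a,\tilde O]$. In $\tau_x$ we have $\langle\hat a\tilde O\rangle=(x+1)\gamma(O)$
and $\langle\tilde O\hat a\rangle=x\gamma(O)$. Differentiating the rotation gives
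\begin{equation}
\langle O\otimes R\rangle_{\psi_{u,\epsilon}}
=\epsilon\,\gamma(O)\big[(x+1)\langle\hat a^\dagger\tilde R\rangle-x\langle\tilde R\hat a^\dagger\rangle\big]+o(\epsilon),\label{eq:first}
\end{equation}
where the bracket is evaluated on the input that produces $\psi_u$.

For $P\in\{B,F\}$ and $R$ acting on $PP'$, define $Z_P$ by
$\langle\hat c_0^\dagger\otimes R\rangle=\epsilon\Tr Z_P^\dagger R+o(\epsilon)$. Let $X_P$ be the operator
in \eqref{eq:prod} for the marginal of $\psi_u$ on $PP'$, with $y=x_P$. The same differentiation, applied
to the output rotations, gives $\langle\hat b_0^\dagger\otimes R\rangle=\epsilon\Tr X_B^\dagger R+o(\epsilon)$,
and likewise for Eve. Comparing with \eqref{eq:first}, we get $X_B=\sqrt{\lambda_B}\,Z_B$. For loss,
$X_F=\sqrt{\lambda_F}\,Z_F$. For the amplifier, $\gamma(\hat f_0)=\sqrt\kappa\,\gamma(\hat c_0^\dagger)$, so
$X_F^\dagger=\sqrt\kappa\,Z_F$. These marginals evolve as in Lemma~\ref{lem:prod} and inherit the order
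bounds from \eqref{eq:regular}. Therefore
\begin{equation}
D_P:=D\big((V\psi)_{PP'}\,\|\,\tau_{x_P}\otimes\psi_{P'}\big)=\int_0^\infty du\int_0^1\nu_P(t)\,\chi_t(Z_P)\,dt.\label{eq:DP}
\end{equation}
Here $\nu_P(t)=\lambda_P/(\lambda_Pm+t)$, except that $\nu_F(t)=\kappa/(x_F+1-t)$ for the amplifier. In
that case $x_F=\kappa/h$, so $\nu_F\le h$. In all cases, $\nu_P(t)>h$ exactly when $t<\lambda_P$.

\textit{Filters that detect the correlations}---The following estimate is the core of the proof.

\begin{lemma}\label{lem:filter}
Let $\vartheta_B,\vartheta_F>0$ sum to one. Let $I_P\subset[0,1]$ have measure $\vartheta_P$ and be the
complement of an interval. Wherever $\Psi$ is differentiable,
\begin{equation}
\Psi'(u)\ge J_B+J_F,\qquad J_P=\int_0^1\big[(\nu_P(t)-h)_++h\,1_{I_P}(t)\big]\chi_t(Z_P)\,dt .
\end{equation}
\end{lemma}

\pf We improve Lemma~\ref{lem:zero}(i) for the transmission of mode $0$.

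\textit{Step 1: the filters.} Fix a party and drop the index $P$. Let $\varrho$ be the marginal of
$\psi_u$ on $PP'$, and let $\hat b$ denote that party's new output mode. Write
$I=[0,\vartheta t_0]\cup[\vartheta t_0+1-\vartheta,1]$ with $t_0\in[0,1]$, and put $d=1/\vartheta-1$.
Choose a finite set of index pairs $(j,k)$ in the eigenbasis of $\varrho$. For each pair, put
\begin{equation}
l_t=(1-t)r_k+tr_j,\qquad l_*=l_0l_1/l_{t_0}.
\end{equation}
For $i=1,2,3$ define, with the sum over the chosen pairs,
\begin{equation}
R_i(z)=\sum_{(j,k)}Z_{jk}\,p_i\,(1-e^{-\omega_iz/2})\,|j\rangle\langle k|.
\end{equation}
The real parameters depend on the pair:
\begin{equation}
\begin{aligned}
e^{\omega_1}&=\frac{l_0}{q\,l_\lambda},& e^{\omega_2}&=\frac{l_0}{l_\lambda},& e^{\omega_3}&=\frac{l_0+dl_*}{l_1+dl_*},\\
p_1&=\frac1{(\lambda m+1)l_0-\lambda m\,l_1},\quad& p_2&=\frac h{l_1-l_0},\quad& p_3&=\frac h{l_0-l_1}.
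\end{aligned}\label{eq:params}
\end{equation}
Vanishing denominators are treated in Step 5. With $o_1=\sqrt\lambda\,\hat b$ and $o_2=o_3=\alpha$, let
\begin{equation}
L_i(z)=o_i^\dagger R_i(z)-o_i\,R_i(-\bar z)^\dagger .
\end{equation}
These families are analytic, vanish at $z=0$, and are anti-Hermitian for imaginary $z$. To make them
bounded, replace $\hat b$ in $o_1$ by $\hat b\,1_{\hat b^\dagger\hat b\le\Lambda}$, and $\alpha$ in
$o_2,o_3$ by $\alpha1_{|\alpha|\le\Lambda}$. We will let $\epsilon\to0$ first and $\Lambda\to\infty$
afterwards. Define
\begin{equation}
\mathsf M(z)=\Big(\prod_Pe^{\epsilon L_1^P}\Big)\,\tau_m^{z/2}
\Big(\int\frac{d^2\alpha}{\pi}\,|\alpha\rangle\langle\alpha|_S\otimes\prod_Pe^{\epsilon L_2^P}e^{\epsilon L_3^P}\Big)
\Big(\prod_P\Xi_P(z)\Big)V,
\end{equation}
where $V$ and $S$ refer to mode $0$. The normalizing factor $\Xi_P$ acts on $PP'$ and is chosen in Step 2.
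It equals $1$ at $z=0$, is unitary for imaginary $z$, and is bounded on the strip. Thus $\mathsf M$ is
bounded on the strip, $\mathsf M(0)=V$, and $\mathsf M(iv)$ is a contraction.

\textit{Step 2: the line $z=1+iv$.} By \eqref{eq:coh}, Cauchy--Schwarz, and H\"older's inequality,
\begin{equation}
\|\mathsf M(z)\,\varphi_A\otimes\varphi_B\otimes\varphi_F\|_\pi^2
\le\prod_P\|\Xi_P\varphi_P\|^2\,\big(\Ex f_P^{1/\vartheta_P}\big)^{\vartheta_P}.\label{eq:holder}
\end{equation}
Here, with $\varphi$ the unit vector along $\Xi_P\varphi_P$,
\begin{equation}
f(\alpha)=\big\|e^{\epsilon L_1}\big(|\sqrt\lambda\,w\alpha\rangle\otimes e^{\epsilon L_2}e^{\epsilon L_3}\varphi\big)\big\|^2
=1+\epsilon\langle U+U^\dagger\rangle_\varphi+\epsilon^2\langle\Phi\rangle_\varphi+O(\epsilon^3).
\end{equation}
(When $\lambda=0$ we have $L_1=0$, and the state of the new mode is immaterial.) The operators
$U(\alpha),\Phi(\alpha)$ are finite matrices on $PP'$, and $U(e^{i\phi}\alpha)=e^{-i\phi}U(\alpha)$. All
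remainders in this step are uniform in $\alpha$, $v$, $\varphi$, and the ancillas. Averaging over the phase
of $\alpha$ gives
\begin{equation}
\vartheta\ln\Ex f^{1/\vartheta}=\epsilon^2\,\Ex\big[\langle\Phi\rangle_\varphi+d\,|\langle U\rangle_\varphi|^2\big]+O(\epsilon^3).
\end{equation}

Put $U'_{jk}=U_{jk}l_*/l_0$ and $U''_{jk}=U_{jk}l_*/l_1$, so that $U=t_0U'+(1-t_0)U''$. By convexity and
Cauchy--Schwarz, $|\langle U\rangle_\varphi|^2\le\langle Y\rangle_\varphi$, where
\begin{equation}
Y=t_0\,U'^\dagger U'+(1-t_0)\,U''U''^\dagger,\qquad\Tr\varrho Y=\sum_{(j,k)}l_*|U_{jk}|^2.\label{eq:Y}
\end{equation}
The Hermitian matrix $\cG(v)=\Ex[\Phi+dY]$ is a finite sum $\sum_\omega\cG_\omega e^{i\omega v}$ over real
frequencies, with $\cG_{-\omega}=\cG_\omega^\dagger$. Choose
\begin{equation}
\Xi(z)=e^{-\epsilon^2W(z)}\,e^{-\epsilon^2\cG_0z/2},\qquad
W(z)=\sum_{\omega\ne0}\cG_\omega\,\frac{e^{\omega z}-1}{2\sinh\omega}.
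\end{equation}
Then $W(iv)$ is anti-Hermitian, and $W+W^\dagger=\cG(v)-\cG_0$ at $z=1+iv$. On that line,
$\|\Xi\varphi_P\|^2=1-\epsilon^2\langle\cG(v)\rangle_\varphi+O(\epsilon^4)$, since $\varphi$ differs from
$e^{-i\epsilon^2\cG_0v/2}\varphi_P$ by $O(\epsilon^2)$. Thus \eqref{eq:holder} gives the second assumption
of Lemma~\ref{lem:interp} with $a=O(\epsilon^3)$.

\textit{Step 3: the derivative at $z=0$.} The probability density $\beta(v)=\pi/(2\cosh\pi v+2)$ has Fourier
transform $\omega/\sinh\omega$. So $-2\Xi'(0)=\epsilon^2\int\beta(v)\cG(v)\,dv$. Also
$L_i'(0)=o_i^\dagger R_i'(0)+\text{h.c.}$ We evaluate these terms in $\psi_{u,\epsilon}$ using
\eqref{eq:first}. The number $b$ of Lemma~\ref{lem:interp} is
\begin{gather}
b=-\langle\ln\tau_m\rangle-\epsilon^2(j_B+j_F)+o(\epsilon^2),\\
j_P=\sum_{(j,k)}|Z_{jk}|^2\sum_i2\gamma_ip_i\omega_i-\int\beta(v)\Tr\varrho\,\cG(v)\,dv.\label{eq:jP}
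\end{gather}
Here $\gamma_i=\gamma(O_i)/\gamma(\hat c_0^\dagger)$, where $O_1=o_1^\dagger$ and
$O_2=O_3=\int_{|\alpha|\le\Lambda}\bar\alpha\,|\alpha\rangle\langle\alpha|_S\,d^2\alpha/\pi$. Combining
Lemma~\ref{lem:interp} with \eqref{eq:rot} gives $\Psi(u')-\Psi(u)\ge\epsilon^2(j_B+j_F)-o(\epsilon^2)$.
Since $u'-u\sim\epsilon^2$, we conclude that $\Psi'(u)\ge j_B+j_F$.

\textit{Step 4: removing the cutoff.} The quantity $j_P$ involves finitely many Gaussian and thermal
averages of expressions of degree at most two in the truncated fields. They converge as
$\Lambda\to\infty$, uniformly in $v$. We may therefore evaluate \eqref{eq:jP} without the cutoff, with
$\gamma_1=\lambda$ and $\gamma_2=\gamma_3=1$.

On the line $z=1+iv$ we have $-\bar z=z-2$. Hence $L_i+L_i^\dagger=o_i^\dagger\Delta_i+\text{h.c.}$, where
$\Delta_i=R_i(z)-R_i(z-2)$ has entries $Z_{jk}\,p_i(e^{\omega_i}-1)e^{-\omega_iz/2}$. From
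\eqref{eq:params},
\begin{equation}
e^{-\omega_1z/2}=w\,e^{-\omega_2z/2},\qquad q\,p_1(e^{\omega_1}-1)=\frac h{l_\lambda},\qquad
p_2(e^{\omega_2}-1)=-\frac{\lambda h}{l_\lambda}.
\end{equation}
Since $|w|^2=q$, these identities give $\lambda\bar w\Delta_1+\Delta_2=0$. In other words, the expectation
of $L_1+L_1^\dagger$ in the coherent state $|\sqrt\lambda\,w\alpha\rangle$ equals $-(L_2+L_2^\dagger)$. Put
$Q_i=L_i^\dagger L_i+(L_i^2+L_i^{\dagger2})/2$. Multiplying out the exponentials yields
\begin{equation}
U=\bar\alpha\,\Delta_3,\qquad
\Phi=\langle\sqrt\lambda\,w\alpha|Q_1|\sqrt\lambda\,w\alpha\rangle-Q_2+Q_3 .
\end{equation}

After the average over $\alpha$, the new mode is thermal with mean $\lambda m$. Different pairs $(j,k)$ do
not mix in the trace against $\varrho$. Put $A=\langle o_io_i^\dagger\rangle l_0$,
$B=\langle o_i^\dagger o_i\rangle l_1$, $\omega=\omega_i$, and $\phi(z)=1-e^{-\omega z/2}$. One pair
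contributes to the average of $Q_i$ the amount $|Z_{jk}|^2p_i^2$ times
\begin{multline}
A|\phi(z)|^2+B|\phi(-z)|^2-(A+B)\operatorname{Re}[\phi(z)\phi(-z)]\\
=A(e^{-\omega}-1)+B(e^\omega-1)+2(A-B)\sinh\tfrac\omega2\cos\tfrac{\omega v}2 .
\end{multline}
Its average against $\beta$ is
\begin{equation}
\Sigma(A,B;\omega)=(A-B)\,\omega-(1-e^{-\omega})(A-Be^\omega).
\end{equation}
Also $|(\Delta_3)_{jk}|^2=|Z_{jk}|^2p_3^2\,\Sigma(1,1;\omega_3)$. With \eqref{eq:Y}, we find that one pair
contributes $|Z_{jk}|^2(s_1+s_2+s_3)$ to $j_P$, where
\begin{equation}
\begin{aligned}
s_1&=2\lambda p_1\omega_1-\lambda p_1^2\,\Sigma\big((\lambda m+1)l_0,\ \lambda m\,l_1;\ \omega_1\big),\\
s_2&=2p_2\omega_2+h^{-1}p_2^2\,\Sigma(l_0,\ l_1;\ \omega_2),\\
s_3&=2p_3\omega_3-h^{-1}p_3^2\,\Sigma(l_0+dl_*,\ l_1+dl_*;\ \omega_3).
\end{aligned}\label{eq:s}
\end{equation}

\textit{Step 5: evaluation.} The product $(1-e^{-\omega})(A-Be^\omega)$ takes the following values in the
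three lines of \eqref{eq:s}:
\begin{equation}
\frac{h(1-\lambda)}{p_1^2\,l_\lambda},\qquad\frac{\lambda(1-\lambda)(l_1-l_0)^2}{l_\lambda},\qquad0.
\end{equation}
Therefore
\begin{equation}
s_1=\lambda p_1\omega_1+\frac{h\lambda(1-\lambda)}{l_\lambda},\qquad
s_2=p_2\omega_2-\frac{h\lambda(1-\lambda)}{l_\lambda},\qquad s_3=p_3\omega_3 .
\end{equation}
Direct integration gives
\begin{equation}
p_1\omega_1=\int_0^\lambda\frac{dt}{(\lambda m+t)\,l_t}\quad(\lambda>0),\qquad
p_2\omega_2=-h\int_0^\lambda\frac{dt}{l_t},\qquad p_3\omega_3=h\int_I\frac{dt}{l_t}.
\end{equation}
For the last identity, note that
$e^{\omega_3}=l_0\,l_{\vartheta t_0+1-\vartheta}/(l_{\vartheta t_0}\,l_1)$. Hence
\begin{equation}
s_1+s_2+s_3=\int_0^1\big[(\nu_P-h)_++h1_I\big]\frac{dt}{l_t}.
\end{equation}
If a denominator in \eqref{eq:params} vanishes, use the parameters $p_i,\omega_i$ that belong to a nearby
value of $l_0$. At fixed parameters, \eqref{eq:s} is affine in $(l_0,l_1,l_*)$. Its coefficients stay
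bounded in the limit, because $\omega_i$ and $p_i\omega_i$ do. So the same value is approached. Enlarging
the finite sets of pairs completes the proof.\epf

\textit{Proof of Theorem~\ref{thm:gain}}---For both channels, put $\theta=\int_0^1(1-\nu_F/h)_+\,dt$, which
lies in $(0,1)$. Let $\bar t=1/g'(x_B)-x_B$ be the mean of $t$ under the weight $\nu_B$, and put
$\delta=1-2\bar t$. Then $\delta\ge0$, since $\nu_B$ decreases. For loss these definitions agree with
\eqref{eq:thetadelta}. We apply Lemma~\ref{lem:filter} with $\vartheta_B=\theta$ and $\vartheta_F=1-\theta$.

\textit{Eve's term.} The function $\min(\nu_F/h,1)$ takes values in $[0,1]$ and has integral $1-\theta$.
Since $\chi_t(Z_F)$ is convex in $t$, we can take $I_F$ to be a set of measure $1-\theta$ on which it is
largest. Then $J_F\ge\int\nu_F\chi_t(Z_F)\,dt$, whose integral over $u$ is $D_F$ by \eqref{eq:DP}. Now
\begin{equation}
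D_P=g(x_P)+\frac{d\,g(x_P)}{dx}(\bar N-x)-H(P|P').\label{eq:DH}
\end{equation}
Subtracting $H(F|F')$ from \eqref{eq:integrated} gives, for any fixed $I_B$,
\begin{equation}
\cE(V\psi)-\cE(\psi)\le K(x)+K'(x)(\bar N-x)-\int_0^\infty J_B\,du .\label{eq:almost}
\end{equation}
This proves \eqref{eq:energy}. By \eqref{eq:DH} and the definition of $\mu$, inequality \eqref{eq:gain}
follows once we show that
\begin{equation}
\mu\int_0^\infty J_B\,du\ \ge\ D_B-\Gamma.\label{eq:need}
\end{equation}

\textit{Bob's term.} Let $\nu=(\nu_B-h)_++h1_{I_B}$. We have $\int(\nu_P-h)_+=\lambda_P(g'(m)-h)$ and
$\lambda_B+\lambda_F=1$. Hence
\begin{equation}
\int\nu=g'(m)-\int\nu_F=\frac1\mu\int\nu_B .
\end{equation}
Moreover $\mu>1$, because $\int\nu_B+\int\nu_F>g'(m)$ for both channels. The difference $\nu-\nu_B/\mu$
thus has integral zero. It is positive on $I_B$, where $\nu=\max(\nu_B,h)$. On the complementary interval it
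is negative exactly when $(1-1/\mu)\nu_B<h$, which holds on a final segment. So it is negative on one
interval $(t_1,t_2)$ and nonnegative elsewhere.

If $I_B=[0,\theta]$, then $t_2=1$, and the first moment of $\nu-\nu_B/\mu$ is at most zero. If
$I_B=[1-\theta,1]$, then $\nu=\nu_B+(h-\nu_B)_+-h1_{[0,1-\theta]}$, and the first moment is
\begin{equation}
\int(t-\bar t)\,\nu\,dt=\frac h2\Big[(1-\theta)(\theta-\delta)
+\int_{\lambda_B}^1(2t-1+\delta)\frac{t-\lambda_B}{\lambda_Bm+t}\,dt\Big].\label{eq:moment}
\end{equation}
Suppose that this is nonnegative. Sliding the complementary interval, we find an $I_B$ for which the first
moment vanishes. Given a convex function, subtract the affine function that agrees with it at $t_1$ and
$t_2$. The result has the same signs as $\nu-\nu_B/\mu$. Hence every convex function has a nonnegative
integral against $\nu-\nu_B/\mu$ (this is the cut criterion of Ref.~\cite{KN63}). Applying this to each term
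of $\chi_t(Z_B)$ proves \eqref{eq:need} with $\Gamma=0$.

For loss, nonnegativity of \eqref{eq:moment} is the criterion \eqref{eq:crit}. For the amplifier, it says
that $\theta\ge\delta$. Here $\theta=1-x_Fg'(x_F)\ge1-mg'(m)$, because $x_F\le m$ and $yg'(y)$ increases. So
it suffices that $2L(L-m)\ge m$ for $L=1/g'(m)$. The number $L$ is the logarithmic mean of $m$ and $m+1$, so
$L\ge\sqrt{m(m+1)}$. Therefore
\begin{equation}
2L(L-m)\ge2m(m+1)-2m\sqrt{m(m+1)}\ge m.
\end{equation}

\textit{Pure loss in general.} Take $I_B=[0,\theta]$. Each term of $\chi_t(Z_B)$ is a multiple of a monotone
function $1/l_t$. If it decreases, the single sign change gives $\int\nu_B/l_t\le\mu\int\nu/l_t$. If it
increases, we use $(1-t)/l_t\le1/l_0$ and $t\nu_B\le\eta$ to get
\begin{equation}
\int\frac{\nu_B}{l_t}\le\frac1{l_0}\int\nu_B+\eta\int\frac1{l_t}\le\mu\int\frac\nu{l_t}+\eta\int\frac1{l_t}.
\end{equation}
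Thus $\int\nu_B\chi_t(Z_B)\,dt\le\mu J_B+\eta\int\chi_t(Z_B)\,dt$.

Let $X_A$ be the operator in \eqref{eq:prod} for the relaxed input state on $A'B'$, with $y=x$. By
\eqref{eq:first}, $\Tr Z_B^\dagger R=\Tr X_A^\dagger\tilde R$. Also
$\tilde R^\dagger\tilde R\le V^\dagger R^\dagger RV$ and $\tilde R\tilde R^\dagger\le V^\dagger RR^\dagger V$.
The variational formula in \eqref{eq:chi} gives $\chi_t(Z_B)\le\chi_t(X_A)$. By Lemma~\ref{lem:prod},
\begin{equation}
\int_0^\infty du\int_0^1\chi_t(Z_B)\,dt\le(x+1)\,D(\psi_{A'B'}\|\tau_x\otimes\psi_{B'})
\le2(x+1)[g(x)+g'(x)(\bar N-x)].
\end{equation}
The last step uses $-H(A'|B')\le H(A')\le-\langle\ln\tau_x\rangle$. This proves \eqref{eq:need} with
$\Gamma=\Gamma(\bar N)$.\epf

\textit{Checking the criterion}---For $\eta\ge1/2$, put
\begin{equation}
\theta'=\int_\eta^1(2t-1)\frac{t-\eta}{\eta x+t}\,dt\ \ge\ \frac{(1-\eta)^2(2\eta+1)}{6(\eta x+1)}.\label{eq:thetaprime}
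\end{equation}
Then $\theta+\theta'\ge\delta$ implies \eqref{eq:crit}. We claim that $(x+1)(\theta+\theta'-\delta)$ is
nondecreasing in both $x$ and $\eta$.

For $t\ge\lambda$, the function $(x+1)(t-\lambda)/(\lambda x+t)$ increases with $x$. Also
\begin{equation}
\partial_\eta(\theta+\theta')=\int_{1-\eta}^1\frac{(x+1)\,t\,dt}{((1-\eta)x+t)^2}
-\int_\eta^1\frac{(2t-1)(x+1)\,t\,dt}{(\eta x+t)^2}\ \ge\ 0 .
\end{equation}
Next let $\xi=1/(2\eta x+1)$, so that $\delta/\xi=(1-\xi/\operatorname{artanh}\xi)/\xi^2$. Kaluza's
theorem~\cite{K28} states that if a power series has positive log-convex coefficients, then all nonconstant
coefficients of its reciprocal are nonpositive. It applies to
$\xi^{-1}\operatorname{artanh}\xi=\sum_k\xi^{2k}/(2k+1)$, and shows that $\delta/\xi$ increases with $\xi$.
Both $\xi$ and $(x+1)\xi$ are nonincreasing in $x$ and $\eta$, so $(x+1)\delta$ is too. This proves the
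claim.

It remains to check the four points \eqref{eq:pairs}. We use \eqref{eq:thetadelta},
\eqref{eq:thetaprime}, and the closed form
\begin{equation}
\theta=\eta-(1-\eta)(x+1)\ln\frac{(1-\eta)x+1}{(1-\eta)(x+1)}.
\end{equation}
In each row below, $\theta+\theta'>\delta$.
\begin{center}
\begin{tabular}{c|ccc}
$(\eta,x)$&$\theta>$&$\theta'>$&$\delta<$\\\hline
$(1/2,\,3)$&\ $0.0537$\ &\ $0.0333$\ &\ $0.0848$\ \\
$(3/5,\,1)$&$0.1523$&$0.0366$&$0.1610$\\
$(3/4,\,1/10)$&$0.3881$&$0.0242$&$0.3989$\\
$(9/10,\,1/100)$&$0.6683$&$0.0046$&$0.5943$
\end{tabular}
\end{center}

\textit{Proof of Theorems~\ref{thm:ent} and~\ref{thm:key}}---Measuring ebits gives a secret key, so the
achievable rates carry over to key. For the same reason, it suffices to prove the converse for key, with
ebits allowed as the initial resource. Fix $x>0$ and a protocol with $n$ channel uses, and let $N_i$ be the
mean photon number of the $i$th input.

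We first arrange \eqref{eq:regular}. Before the $i$th use, let Alice test whether the input has more than
$\Lambda_i$ photons, and replace it by the vacuum if it has. Then let her replace it by an independent
$\tau_x$ with probability $\zeta_i>0$. The second replacement gives the lower bound in \eqref{eq:regular}.
The upper bound follows from $\rho_{XY}\le\dim(X)\,1_X\otimes\rho_Y$. The disturbance $\varepsilon_i$ that
these steps cause to the original state can be made as small as we wish in trace norm. The new photon number
is at most $N_i+\zeta_ix+\Lambda_i\sum_{j<i}\varepsilon_j$. Choosing the parameters in the order
$i=n,\dots,1$, we increase the error and the photon budget by at most $1/n$. From here on, $N_i$ refers to
the modified protocol.

Now purify all local operations, with each party keeping its own ancillas. For each value of $M$, the
protocol becomes a sequence of local isometries, announcements, and uses of $V$, acting on a pure state. The
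entropies of Bob and Eve stay finite, because announcements have finite alphabets and the outputs have finite
energy. Initially, $\cE$ is at most the amount of entanglement supplied. Let $B_i'$ be all that Bob holds
before the $i$th use, and put $H_i=H(B_i|B_i'M)$. Apply Lemma~\ref{lem:measure} and Theorem~\ref{thm:gain}
for each value of $M$, and average. Since $\Gamma$ is affine and nondecreasing in the photon number,
\begin{equation}
nE\le nK(x)+\frac1\mu\sum_{i=1}^n\big[H_i-g(x_B)\big]+\frac{n\Gamma}\mu+o(n),\label{eq:Ebound}
\end{equation}
with $\Gamma=0$ or $\Gamma=\Gamma(N)$. Using \eqref{eq:energy} instead, with $x=N$, gives $E\le K(N)$.

Next consider the mutual information between $M$ and all that Bob holds. It starts at zero. Local isometries
and Bob's announcements do not increase it. An announcement of Alice increases it by at most the logarithm of
its alphabet size. The $i$th channel use increases it by $I(M;B_i|B_i')\le H(B_i)-H_i$. Fano's inequality,
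the maximality of the thermal entropy, and the concavity of $g$ give
\begin{equation}
nC\le n\,g(N_B)-\sum_{i=1}^nH_i+o(n).\label{eq:Cbound}
\end{equation}
Adding $\mu$ times \eqref{eq:Ebound} to \eqref{eq:Cbound} eliminates the $H_i$:
\begin{equation}
C+\mu E\le g(N_B)-g(x_B)+\mu K(x)+\Gamma .
\end{equation}
Setting $E=K(x)$ proves (a), (b), and the gap in (c) for $x>0$. For the amplifier, $\mu$ stays bounded as
$x\to0$, which gives the case $E=0$. Finally, $g(\eta N)-g(\eta x)\sim(N-x)\,\eta\ln(1/\eta)$ as $\eta\to0$,
while $\Gamma(N)=O(\eta)$. This proves the last assertion of (c).\epf

\end{document}
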